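\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rec}{rec}
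\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\numberwithin{equation}{section}

\begin{document}

\title{A Converse and a Counterexample for Robust Utility Maximization with Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neufeld and \v{S}iki\'c proved that robust utility maximization in discrete time has a solution under a lineality condition. We determine how far this condition can be weakened, in their quasi-sure setting, when terminal wealth is a real-valued Borel function that is concave in the strategy. Maximizers exist for all Borel random utility functions satisfying their upper bound and interior condition if and only if the market can be enlarged, without making any new Borel claim superhedgeable, to a lower semianalytic market that satisfies the lineality condition. We also show that existence can fail for a purely nondominated reason. For every cost rate in $(0,1)$ and every strictly increasing concave utility on $\R$ that is bounded above, we construct an arbitrage-free market with two stocks and proportional transaction costs in which every dominated subset of the priors admits a maximizer, while the full (nonconvex) set does not.
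\end{abstract}

\section{Introduction}\label{sec:intro}

An investor trades for $T$ periods, pays the costs of trading, and ends with the wealth $V(H)$, a concave function of her strategy $H$. She knows only that the law of the market belongs to a set $\fP$, and she therefore faces the problem
\begin{equation}\label{eq:problem}
\sup_{H\in\cH}\,\inf_{P\in\fP}E^P\big[U(V(H))\big].
\end{equation}
Neufeld and \v{S}iki\'c \cite{NS} showed that the supremum is attained when $\fP$ has the product structure of Bouchard and Nutz \cite{BN}, the objective is bounded above and satisfies an interior condition, and
\begin{equation}\label{eq:lin-intro}
\big\{K\in\cH\,\big|\,V^\infty(K)\geq0\ \ \fP\text{-q.s.}\big\}\quad\text{is a linear space,}
\end{equation}
where $V^\infty$ is the horizon function of $V$. Without friction, this lineality condition is the absence of arbitrage. With friction it asks for more. It is violated, for instance, when a stock can be bought and resold at no loss but the opposite round trip is costly. We ask how much of \eqref{eq:lin-intro} is needed.

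Our main result is a converse to their theorem. Let $V$ be Borel and real-valued, and call it solvable if \eqref{eq:problem} has a maximizer for every Borel random utility function that meets the standing assumptions of \cite{NS}. Theorem~\ref{thm:main} states that $V$ is solvable if and only if some lower semianalytic market $W\geq V$ satisfies the lineality condition and superhedges the same Borel claims as $V$. A third equivalent condition is that increasing limits of superhedgeable Borel claims are superhedgeable. Thus, in this class of markets and utility functions, the only way to improve on \eqref{eq:lin-intro} is to impose it on a different description of the same claims. The improvement is a real one, and $W$ cannot always be taken Borel. Condition \eqref{eq:lin-intro} for $V$ itself turns out to be equivalent to solvability of all uniformly small perturbations of $V$.

If $\fP$ is dominated, one passes from closedness of the set of claims to existence of a maximizer by the Koml\'os lemma. It is natural to ask whether the nondominated problem has a solution as soon as its dominated subproblems do. The answer is yes when all utility functions are considered together (Corollary~\ref{cor:dominated}). It is no for a fixed utility function, even the exponential one. Theorem~\ref{thm:example} gives a three-period market with two stocks and proportional costs, free of arbitrage under each prior, in which all dominated subsets of $\fP$ have a maximizer and $\fP$ has none.

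The closest earlier work concerns one prior and proportional costs. There, absence of arbitrage does not imply that the attainable claims form a closed set \cite{Sch,Gri}, and the costless round trip in our examples is borrowed from this literature. Jacka, Berkaoui and Warren \cite{JBW} characterize closedness and, provided no arbitrage results, describe the closure by adjusted trading prices. Their adjusted market is the precedent for our $W$. K\"uhn and Molitor \cite{KM} obtain closedness under a condition weaker than the robust no-arbitrage of \cite{Sch}, and Hamel, Rudloff and Zhou \cite{HRZ} relate robust no-arbitrage to a vector-valued utility problem. Lineality conditions for general convex problems with one prior are studied in \cite{PP}. For nondominated priors, sufficient conditions for existence are given in \cite{Nutz,BCK,CF} without friction and in \cite{NS,DTY} with friction. We know of no earlier necessary and sufficient condition for nondominated markets with friction.

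The market $W$ is built by repeatedly moving to infinity along strategies that never lose. In finite dimensions this is the facial reduction of Borwein and Wolkowicz \cite{BW}, and our proof that it terminates resembles the elimination argument of Kabanov and Stricker \cite{KS}. The difficulty is that, without lineality, backward induction produces convex sets that are neither closed nor Borel. We treat them with a countable version of Helly's theorem. This also shows that a Borel claim can be superhedged quasi-surely whenever it can be superhedged against each countable set of priors, with no assumption on arbitrage. Related properties are studied under the name of sensitivity in \cite{MMS,LS}.

Section~\ref{sec:problem} contains the setting and the results. Section~\ref{sec:examples} contains the examples, including the proof of Theorem~\ref{thm:example}. Section~\ref{sec:one} prepares the measurability statements for a single period, and Section~\ref{sec:multi} proves Theorem~\ref{thm:main} and its corollaries. Three lemmas on convex sets and selections are placed in the Appendix.

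\paragraph{Notation}
For $h=(h_0,\dots,h_{T-1})\in\R^{dT}$ we put $h^t=(h_0,\dots,h_{t-1})$, and likewise for strategies. Closure and relative interior are written $\cl$ and $\ri$, and $\N=\{1,2,\dots\}$.

\section{Optimization Problem}\label{sec:problem}

We use the setting of \cite{NS}. Let $\Omega_1$ be a Polish space, $\Omega^t$ its $t$-th power and $\Omega=\Omega^T$. The $\sigma$-field $\cF_t$ consists of the universally measurable subsets of $\Omega^t$. For $t<T$ we are given a correspondence $\fP_t$ from $\Omega^t$ to the space $\fM_1(\Omega_1)$ of probability measures, with nonempty values and analytic graph. The set $\fP$ of priors consists of the products $P_0\otimes\dots\otimes P_{T-1}$ of universally measurable selectors of the $\fP_t$. A set is polar if it is contained in a universally measurable set that is null for all priors, and ``q.s.'' means outside a polar set. The set $\cH$ of strategies consists of all $H=(H_0,\dots,H_{T-1})$ with $H_t\colon\Omega^t\to\R^d$ measurable for $\cF_t$. A function $f$ is lower semianalytic if all sets $\{f<c\}$ are analytic.

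\begin{definition}\label{def:market}
A \emph{market} is a lower semianalytic function $V\colon\Omega\times\R^{dT}\to\R\cup\{+\infty\}$ such that $V(\omega,\cdot)$ is real-valued and concave for quasi-every $\omega$, and identically $+\infty$ for the other $\omega$. It is a \emph{Borel market} if it is Borel and real-valued everywhere. Its set of \emph{claims} is
\[
\cC(V)=\{X\colon\Omega\to\R\text{ Borel}\,|\,V(H)\geq X\text{ q.s. for some }H\in\cH\}.
\]
An \emph{enlargement} of $V$ is a market $W$ with $W\geq V$ and $\cC(W)=\cC(V)$.
\end{definition}

Borel markets cover frictionless trading, proportional costs and finite convex costs, but not portfolio constraints. The value $+\infty$ is allowed only because our construction may produce it on a polar set.

For a market $V$ we define the convex cones
\begin{align*}
\rec V(\omega)&=\{k\in\R^{dT}\,|\,V(\omega,h+k)\geq V(\omega,h)\text{ for all }h\},\\
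\cK(V)&=\{K\in\cH\,|\,K\in\rec V\text{ q.s.}\}.
\end{align*}
Where $V$ is finite, $\rec V=\{V^\infty\geq0\}$, and $V(h+nk)\to-\infty$ for all $h$ if $k\notin\rec V$; see \cite[Section~8]{Roc}. It follows that
\begin{equation}\label{eq:rec-monotone}
W\geq V\quad\text{implies}\quad\rec W\supseteq\rec V.
\end{equation}
We say that $V$ satisfies the \emph{lineality condition} if $\cK(V)$ is a linear space.

Given a Borel market $V$, we consider the following utility functions.

\begin{assumption}\label{ass:U}
The function $U\colon\Omega\times\R\to\R\cup\{-\infty\}$ is Borel, and
\begin{enumerate}
\item[(1)] each $U(\omega,\cdot)$ is concave, nondecreasing, upper-semicontinuous and nonconstant;
\item[(2)] $U$ is bounded above by a constant;
\item[(3)] $U(\omega,V(\omega,h))$ is bounded below, uniformly in $\omega$, for $h$ in some open ball.
\end{enumerate}
\end{assumption}

\begin{definition}
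Let $\fQ\subseteq\fP$ be nonempty. A \emph{maximizer for $\fQ$} is a strategy attaining $\sup_{H\in\cH}\inf_{P\in\fQ}E^P[U(V(H))]$. A Borel market is \emph{solvable for $\fQ$} if there is such a maximizer for every $U$ satisfying Assumption~\ref{ass:U}. It is \emph{solvable} if it is solvable for $\fP$.
\end{definition}

In this language, \cite[Theorem~2.7]{NS} shows that a Borel market satisfying the lineality condition is solvable. Our main result is the following converse.

\begin{theorem}\label{thm:main}
For a Borel market $V$ the following are equivalent.
\begin{enumerate}
\item[(i)] $V$ is solvable.
\item[(ii)] For every nondecreasing sequence $(X_n)$ in $\cC(V)$ there is $H\in\cH$ with $V(H)\geq\sup_nX_n$ q.s.
\item[(iii)] Some enlargement of $V$ satisfies the lineality condition.
\end{enumerate}
\end{theorem}

The lineality condition for $V$ itself also has an exact meaning.

\begin{corollary}\label{cor:stable}
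Let $\eps>0$. A Borel market $V$ satisfies the lineality condition if and only if every Borel market $W$ with $V\leq W\leq V+\eps$ is solvable.
\end{corollary}

All these markets have the same horizon function. Hence lineality is the weakest condition on the horizon function that guarantees solvability.

\begin{corollary}\label{cor:dominated}
Let $V$ be a Borel market. Suppose that every countable set of priors is contained in some $\fQ\subseteq\fP$ for which $V$ is solvable. Then $V$ is solvable.
\end{corollary}

The last corollary has no counterpart for a single utility function. To state this, consider the market of \cite[Example~3.4]{NS}, with several stocks allowed. The wealth is the initial capital $x$ plus, for each stock with price $S$ and holdings $H$, the amount
\begin{equation}\label{eq:costs}
\sum_{t=0}^{T-1}\Big(H_t(S_{t+1}-S_t)-\kappa S_t|H_t-H_{t-1}|\Big),\qquad H_{-1}=0.
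\end{equation}

\begin{theorem}\label{thm:example}
Let $\kappa\in(0,1)$ and $x\in\R$, and let $U\colon\R\to\R$ be concave, strictly increasing and bounded above. There is a market of the form \eqref{eq:costs} with $T=3$, two stocks with positive, bounded, adapted Borel prices, and a set $\fP$ of priors as above, such that
\begin{enumerate}
\item[(i)] for every $P\in\fP$ and $H\in\cH$, $V(H)\geq x$ $P$-a.s. implies $V(H)=x$ $P$-a.s.;
\item[(ii)] there is a maximizer for every nonempty dominated set $\fQ\subseteq\fP$;
\item[(iii)] there is no maximizer for $\fP$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since the prices are bounded, this model satisfies every hypothesis of \cite[Theorem~2.7]{NS} except lineality. Its set of priors is not convex, and convexity is not required in \cite{NS}.
\end{remark}

\section{Examples}\label{sec:examples}

Throughout this section $\Omega_1=\R$, the market is given by \eqref{eq:costs}, and
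\[
\alpha=\frac{2\kappa}{1+\kappa}\in(\kappa,1),\qquad\beta=\frac{2\kappa}{1-\kappa}.
\]
Buying $y\in\R$ shares costs $y+\alpha y^-$ at the price $1/(1+\kappa)$, and $y+\beta y^+$ at the price $1/(1-\kappa)$. Consequently, if $T=3$ and
\begin{equation}\label{eq:prices}
S_0=S_1=\frac1{1+\kappa},\qquad S_2=\frac1{1-\kappa},
\end{equation}
then \eqref{eq:costs} equals
\begin{equation}\label{eq:gain}
H_2(S_3-1)-\alpha H_0^--\alpha(H_1-H_0)^--\beta(H_2-H_1)^+.
\end{equation}
The strategy $(0,1,0)$ is a costless round trip and its negative is costly, so the lineality condition fails.

\begin{example}\label{ex:solvable}
This example shows that the enlargement cannot be omitted from Theorem~\ref{thm:main}. Take one stock with prices \eqref{eq:prices} and write $\omega=(z,n,\xi)$. The laws of $z$ form an arbitrary nonempty analytic set, $n=1$ almost surely, and $\xi$ is an independent variable taking the two values $\pm1$, each with positive probability. Let $S_3=1+\xi/2$. Then $W(H)=x+H_2(S_3-1)$ dominates $V$, and $\cK(W)=\{K\,|\,K_2=0\text{ q.s.}\}$ is linear. Moreover $W(H)=V(0,H_2(z,1)^+,H_2)$ q.s. Hence $W$ is an enlargement and $V$ is solvable.

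Now keep the prices, but let $n$ be independent of $(z,\xi)$ with support $\N$. The claims $V(0,j,n)$ increase to $x+n\xi/2$ as $j\to\infty$. By \eqref{eq:gain}, a strategy that superhedges the limit satisfies $n=H_2\leq H_1(z)$ q.s., which is impossible. So this market is not solvable, although its prices have the same law as before. No condition on the laws of the prices can therefore characterize solvability.
\end{example}

\begin{example}\label{ex:nonborel}
This example shows that the enlargement cannot always be Borel. Let $T=2$, $x=0$, $S_0=S_1=1/(1+\kappa)$ and $\omega=(z,S_2)$, so that
\[
V(H)=H_1(S_2-1)-\alpha H_0^--\alpha(H_1-H_0)^-.
\]
Fix an analytic set $A\subset[0,1]$ that is not Borel. Let $\fP_0=\{\delta_z\,|\,z\in[0,1]\}$, and let $\fP_1(z)$ be $\{\delta_0,\delta_1\}$ on $A$ and $\{\delta_1\}$ off $A$. If $z\in A$ and $V(H)\geq0$ at both $(z,0)$ and $(z,1)$, then $H_0=H_1(z)=0$.

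Define $W$ by deleting the last term of $V$ when $z\notin A$. Then $W\geq V$ is lower semianalytic and $W(H)\leq V(0,H_1\one_A)$ q.s. The cone $\cK(W)=\{K\,|\,K_0=0,\ K_1=0\text{ on }A\}$ is linear. Thus $V$ is solvable.

Let $W$ now be any enlargement satisfying the lineality condition, and put $w(z)=W((z,1),(0,-1))$. By \eqref{eq:rec-monotone}, $\cK(W)$ contains $(0,\one_{A^c})$ and hence its negative. So $w\geq0$ on $[0,1]\setminus A$. If $w(z)\geq0$ for some $z\in A$, then $(0,-\one_{\{z\}})$ superhedges the claim $(1-\alpha)\one_{\{(z,0)\}}$ in $W$. This claim is not in $\cC(V)$. Therefore $A=[0,1]\cap\{w<0\}$, and $W$ is not Borel.
\end{example}

The idea of the last example is to create uncountably many states in each of which the investor must fall slightly short of the conditional optimum. The priors tolerate these shortfalls only if they are summable.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
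\textsc{Step 1:} \emph{The model.} Choose $p\in(1/2,1)$ so large that
\[
f(a)=pU(x+a)+(1-p)U(x-a)
\]
satisfies $f(1)>f(0)$. The function $f$ is concave and tends to $-\infty$ as $|a|\to\infty$. It therefore has a smallest maximizer $a_*$, and $a_*>0$. Put
\[
\gamma=f(a_*)-f(0)>0,\qquad u=f(0)+\gamma/2.
\]

Write $\omega=(z,n,\xi)$. Only the law of $z$ is uncertain. Given $z$, the variables $n$ and $\xi$ are independent. If $z\in[0,1]$, then $n$ takes the value $j\in\N$ with probability $2^{-j}$; otherwise $n=1$. The variable $\xi$ takes the values $\pm1$. It equals $1$ with probability $p$ if $z\leq2$, and with probability $1/2$ if $z>2$. The set $\fP_0$ consists of the laws
\[
P^*=\tfrac12\delta_2+\tfrac12\delta_4,\qquad
P^F=\frac{p_k}{k}\sum_{z\in F}\delta_z+(1-p_k)\delta_3,\qquad p_k=\frac12+\frac1{4k},
\]
where $F$ runs through the nonempty finite subsets of $[0,1]$ and $k=|F|$. This set is $\sigma$-compact, hence analytic. We use the same symbols for the resulting priors.

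The first stock has the prices \eqref{eq:prices} and $S_3=1+\xi/(2n)$. The second has the prices
\[
S'_0=\frac1{1+\kappa},\qquad S'_1=S'_2=1,\qquad S'_3=1+\frac\xi2-\frac\kappa2\one_{\{z=4\}}.
\]
On the polar set where $(n,\xi)\notin\N\times\{\pm1\}$, both final prices are set to $1$. With holdings $H$ and $Y$ in the two stocks, the terminal wealth is q.s. equal to $x+a\xi-L$, where
\begin{align*}
a&=\frac{H_2}{2n}+\frac{Y_2}2,\\
L&=\alpha\big(H_0^-+(H_1-H_0)^-+Y_0^-\big)+\beta(H_2-H_1)^+\\
&\qquad+\kappa|Y_1-Y_0|+\kappa|Y_2-Y_1|+\frac\kappa2Y_2\one_{\{z=4\}}.
\end{align*}
Both $a$ and $L$ depend only on $(z,n)$. Clearly $L\geq0$ for $z\neq4$. For $z=4$,
\begin{equation}\label{eq:penalty}
L\geq\alpha Y_0^-+\frac\kappa2Y_0\geq\frac\kappa2|Y_0|.
\end{equation}
If the wealth is at least $x$ almost surely under a prior, then $-|a|-L\geq0$ and so $a=L=0$ almost surely. This proves (i).

\textsc{Step 2:} \emph{The value is $u$.} The conditional expected utility given $z$ is at most $f(a_*)$ if $z\leq2$. By Jensen's inequality it is at most $f(0)$ if $z>2$. Let $s(z)\in[0,\infty]$ be the amount by which a given strategy falls short of this bound. Its expected utilities are
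\begin{align}
&u-\tfrac12s(2)-\tfrac12s(4)&&\text{under }P^*,\label{eq:star}\\
&u+\frac1k\Big(\frac\gamma4-p_k\sum_{z\in F}s(z)\Big)-(1-p_k)s(3)&&\text{under }P^F.\label{eq:F}
\end{align}
For a Borel function $N\colon\R\to\N$, consider the strategy
\begin{equation}\label{eq:N}
Y=0,\quad H_0=0,\quad H_1=2a_*N(z)\one_{\{z\leq2\}},\quad H_2=2a_*n\one_{\{z\leq2,\ n\leq N(z)\}}.
\end{equation}
It has $L=0$, and its shortfall is $\gamma2^{-N(z)}$ on $[0,1]$ and zero on $\{2,3,4\}$. Taking $N$ constant and large, we see that the value for $\fP$ is $u$.

\textsc{Step 3:} \emph{Proof of (iii).} Suppose that a strategy attains $u$. By \eqref{eq:star} we have $s(4)=0$. Since $U$ is strictly increasing, \eqref{eq:penalty} gives $Y_0=0$. Let $z\in[0,1]$. If $s(z)=0$, then $L=0$ and $a\geq a_*$ at $(z,n)$ for all $n\in\N$. This forces $Y_2(z,n)=0$ and
\[
2a_*n\leq H_2(z,n)\leq H_1(z)\quad\text{for all }n,
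\]
which is impossible. Hence $s>0$ on the uncountable set $[0,1]$, and the finite sums $\sum_{z\in F}s(z)$ are unbounded. Then \eqref{eq:F} is less than $u$ for some $F$, a contradiction.

\textsc{Step 4:} \emph{Proof of (ii).} Suppose first that $P^*\notin\fQ$. The strategy
\[
Y_0=Y_1=Y_2=2a_*,\qquad H_0=H_1=0,\qquad H_2=-2a_*\one_{\{z=3\}}
\]
has $s=0$ on $[0,1]\cup\{3\}$. It is optimal under each $P^F$, and so it is a maximizer for $\fQ$.

Suppose next that $P^*\in\fQ$. Then the value for $\fQ$ is at most $u$. A dominating probability measure has a first marginal with only countably many atoms, so the union $Z$ of the sets $F$ with $P^F\in\fQ$ is countable. Choose $N$ with $\sum_{z\in Z}2^{-N(z)}\leq1/4$ and $N=1$ off $Z$. By \eqref{eq:star} and \eqref{eq:F}, the strategy \eqref{eq:N} achieves at least $u$ under every prior in $\fQ$.
\end{proof}

\section{One-Period-Model}\label{sec:one}

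One step of backward induction intersects convex sets over the next state and then projects out the last decision. In this section we describe a class of correspondences that survives both operations.

\subsection{Setup}

Let $E$ be a standard Borel space, and let $\fP'\colon E\rightrightarrows\fM_1(\Omega_1)$ have nonempty values and analytic graph. We use three standard facts without further comment. Analytic sets have universally measurable selectors \cite[Proposition~7.49]{BS}. Compositions of universally measurable maps are universally measurable \cite[Proposition~7.44]{BS}. If $N\subseteq E\times\Omega_1$ is analytic, then so is $\{(x,P,r)\,|\,P[N_x]>r\}$ \cite[Theorem~29.26]{Kec}.

\begin{definition}\label{def:regular}
A correspondence $D\colon E\rightrightarrows\R^n$ is \emph{regular} if
\[
D(x)=\bigcap_{m\in A(x)}F(x,m),
\]
where $M$ is a standard Borel space, $A\colon E\rightrightarrows M$ has nonempty values and analytic graph, and $F\colon E\times M\rightrightarrows\R^n$ has convex values and Borel graph. We call $(A,F)$ a \emph{representation} of $D$.
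\end{definition}

The values of $F$ need not be closed. Nonemptiness of $A(x)$ can always be arranged by adding an index at which $F=\R^n$. A regular correspondence has coanalytic graph. Regularity is preserved by finite intersections, by Borel substitutions of the parameter, and by preimages under affine maps that are Borel in the parameter.

\begin{remark}\label{rem:hypo}
Let $f$ be lower semianalytic on $E\times\R^n$. Suppose that each $f(x,\cdot)$ is either identically $+\infty$, or an upper-semicontinuous concave function with values in $\R\cup\{-\infty\}$ that is finite on some ball. An affine function $\ell$ majorizes $f(x,\cdot)$ as soon as it does so on $\Q^n$. The set of such pairs $(x,\ell)$ is therefore analytic, and $f(x,\cdot)$ is the infimum of these $\ell$. Hence $\{h\,|\,f(x,h)\geq c(x)\}$ is regular for each Borel $c\colon E\to[-\infty,\infty)$. For a market $V$, the correspondence $\rec V$ is regular too, since it is the intersection of the sets $\{k\,|\,\nabla\ell\cdot k\geq0\}$.
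\end{remark}

\begin{proposition}\label{prop:projection}
Let $D$ be regular with representation $(A,F)$.
\begin{enumerate}
\item[(i)] For a coordinate projection $\pi$, the correspondence $\pi D$ is regular. It is represented by the index sets $A(x)^{\N}$ and the convex sets $\pi\big(\bigcap_iF(x,m_i)\big)$.
\item[(ii)] The set $\{D\neq\varnothing\}$ is coanalytic.
\item[(iii)] There are universally measurable maps $f_j\colon E\to\R^n$, $j\in\N$, whose values form a dense subset of $\ri D(x)$ whenever $D(x)\neq\varnothing$.
\item[(iv)] If $D$ has nonempty closed values, it has a Borel selector.
\end{enumerate}
\end{proposition}

For the second operation we need to code functions on $\Omega_1$. Fix a countable algebra generating the Borel sets of $\Omega_1$. Enumerate its simple functions with values in $\Q\cap[0,1]$ as $\varphi_1,\varphi_2,\dots$, and put
\[
e(\sigma,\omega')=\limsup_{j\to\infty}\varphi_{\sigma(j)}(\omega'),\qquad\sigma\in\N^{\N}.
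\]
The map $e$ is Borel. For each $P$, every universally measurable function $\Omega_1\to[0,1]$ is $P$-a.s. equal to some $e(\sigma,\cdot)$. We may always take $M=[0,1]$ in Definition~\ref{def:regular}, by embedding $M$ as a Borel subset and putting $F=\R^n$ outside it.

\begin{proposition}\label{prop:intersection}
Let $D\colon E\times\Omega_1\rightrightarrows\R^n$ be regular with representation $(A,F)$ and $M=[0,1]$. Then
\[
G(x)=\{h\,|\,h\in D(x,\cdot)\ \ P\text{-a.s. for all }P\in\fP'(x)\}
\]
is regular, with the representation
\begin{align*}
A'(x)&=\{(P,\sigma)\,|\,P\in\fP'(x),\ e(\sigma,\cdot)\in A(x,\cdot)\ \ P\text{-a.s.}\},\\
F'(x,P,\sigma)&=\{h\,|\,h\in F(x,\cdot,e(\sigma,\cdot))\ \ P\text{-a.s.}\}.
\end{align*}
\end{proposition}

The last statement will let us replace value functions by Borel functions.

\begin{proposition}\label{prop:reflection}
Let $C\in\R$, let $g\colon E\times\Omega_1\to[-\infty,C]$ be lower semianalytic, and let $c\colon E\to[-\infty,C]$ be Borel. Suppose that $E^P[g(x,\cdot)]\geq c(x)$ for all $x$ and all $P\in\fP'(x)$. Then some Borel function $g'\leq g$ satisfies the same inequalities.
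\end{proposition}

\subsection{Proofs of the One-Period Results}

\begin{proof}[Proof of Proposition~\ref{prop:projection}]
(i) The index correspondence has analytic graph, and the convex sets have Borel graph by Lemma~\ref{le:borel-proj}. Each of them contains $\pi D(x)$. Conversely, let $y$ belong to all of them. Then any countably many of the convex sets $F(x,m)\cap\pi^{-1}(y)$, $m\in A(x)$, have a common point. By Lemma~\ref{le:helly}, all of them have one, so $y\in\pi D(x)$.

(ii) Apply (i) to the projection onto $\R^0$.

(iii) By (ii), the set $\{D\cap Q\neq\varnothing\}$ is coanalytic for every cube $Q$. Hence $\cl D$ is a universally measurable closed-valued correspondence, and it has a Castaing representation $(g_j)$ on $\{D\neq\varnothing\}$ \cite[Theorem~14.5]{RW}. Let $g$ be the average of the $g_j$ with weights proportional to $2^{-j}/(1+|g_j|)$. A hyperplane supporting $\cl D$ at $g$ contains all $g_j$, so $g\in\ri\cl D=\ri D$. The maps $(1-1/i)g_j+g/i$, $i,j\in\N$, extended by zero, have the required property.

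(iv) This follows from Lemma~\ref{le:novikov} and the first sentence of the proof of (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:intersection}]
The graph of $A'$ is analytic. Its values are nonempty, because a selector of $A(x,\cdot)$ can be coded under any $P$. The sets $F'$ are convex, have Borel graph, and contain $G(x)$ when $(P,\sigma)\in A'(x)$.

Let $h\notin G(x)$, and take $P\in\fP'(x)$ with $P[h\notin D(x,\cdot)]>0$. Choose a universally measurable selector $m$ of $A(x,\cdot)$ such that $h\notin F(x,\omega',m(\omega'))$ whenever $h\notin D(x,\omega')$. If $\sigma$ codes $m$ under $P$, then $(P,\sigma)\in A'(x)$ and $h\notin F'(x,P,\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reflection}]
We use the first reflection theorem \cite[Theorem~35.10]{Kec} in its form for analytic sets. It concerns a property of sets such that, for every analytic subset of a product space, the sections having the property are indexed by a coanalytic set. It states that every analytic set with such a property is contained in a Borel set with the property.

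We may assume $C=0$. Let $\lambda$ be Lebesgue measure on $(0,\infty)$. For $N\subseteq E\times\Omega_1\times(0,\infty)$, consider the property
\[
(P\otimes\lambda)[N_x]\leq-c(x)\quad\text{for all }x\in E\text{ and }P\in\fP'(x).
\]
It is of the required kind, by \cite[Theorem~29.26]{Kec} and the analyticity of the graph of $\fP'$. The analytic set $\{(x,\omega',r)\,|\,0<r<-g(x,\omega')\}$ has the property. Let $N$ be a Borel superset that has it as well, and put $g'(x,\omega')=-\lambda[N_{x,\omega'}]$.
\end{proof}

\section{Multi-Period-Model}\label{sec:multi}

For a regular correspondence $D\colon\Omega\rightrightarrows\R^{dT}$, put $D_T=D$ and define, for $t=T-1,\dots,0$,
\begin{equation}\label{eq:recursion}
\begin{aligned}
G_t(\omega^t)&=\{h\in\R^{d(t+1)}\,|\,h\in D_{t+1}(\omega^t,\cdot)\ \ P\text{-a.s. for all }P\in\fP_t(\omega^t)\},\\
D_t(\omega^t)&=\{h^t\,|\,h\in G_t(\omega^t)\}.
\end{aligned}
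\end{equation}
These correspondences are regular by Section~\ref{sec:one}. The first result says that a regular system of constraints is feasible if it is feasible for countably many priors at a time.

\begin{proposition}\label{prop:countable}
Let $D$ be regular. Suppose that for every countable $\fQ\subseteq\fP$ there is $H\in\cH$ with $H\in D$ almost surely under all $P\in\fQ$. Then there is $H\in\cH$ with $H\in D$ q.s.
\end{proposition}

For a market $W$ and $t\in\{0,\dots,T\}$, let $\cK_t(W)$ consist of the $K\in\cK(W)$ with $K_s=0$ for $s<t$. The next result is the step by which we enlarge a market.

\begin{proposition}\label{prop:step}
Let $W$ be a market and $t<T$. There are $K\in\cK_t(W)$ and a lower semianalytic function $W'\geq W$, with each $W'(\omega,\cdot)$ either real-valued and concave or identically $+\infty$, such that
\begin{enumerate}
\item[(i)] for quasi-every $\omega$, $W'(\omega,h)=\lim_nW(\omega,h+nK(\omega))$ for all $h$;
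\item[(ii)] every $L\in\cK_t(W)$ satisfies $\pm L\in\rec W'$ q.s.
\end{enumerate}
\end{proposition}

Here $\rec W'$ is defined as for markets. Under condition (ii) of the theorem, the step creates no new claims, and finitely many steps lead to lineality.

\begin{proposition}\label{prop:same}
Let $V$ be a Borel market satisfying Theorem~\ref{thm:main}(ii). If $W$ is an enlargement of $V$, then so is the function $W'$ of Proposition~\ref{prop:step}.
\end{proposition}

\begin{proposition}\label{prop:terminate}
A Borel market satisfying Theorem~\ref{thm:main}(ii) has an enlargement that satisfies the lineality condition.
\end{proposition}

To return from the enlargement to the original market, we need an optimal claim that is Borel. We put $U(\omega,+\infty)=\sup_yU(\omega,y)$.

\begin{proposition}\label{prop:borel}
Let $V$ be a Borel market, let $U$ satisfy Assumption~\ref{ass:U}, and let $W\geq V$ be a market satisfying the lineality condition. Then there is $X\in\cC(W)$ with
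\[
\inf_{P\in\fP}E^P[U(X)]\geq\sup_{H\in\cH}\inf_{P\in\fP}E^P[U(W(H))].
\]
\end{proposition}

\subsection{Proofs of Propositions~\ref{prop:countable}--\ref{prop:borel}}

We begin with three facts about polar sets. The first two are standard in the setting of \cite{BN}. For a universally measurable $N\subseteq\Omega^{t+1}$, write
\[
N^-=\{\omega^t\,|\,P[N_{\omega^t}]>0\text{ for some }P\in\fP_t(\omega^t)\}.
\]

\begin{lemma}\label{le:polar}
\begin{enumerate}
\item[(i)] If $N^-$ is polar, then so is $N$.
\item[(ii)] Let $N=\{\omega^{t+1}\,|\,(\omega^{t+1},\zeta(\omega^t))\in B\}$, where $B$ is analytic and $\zeta\colon\Omega^t\to\R^n$ is universally measurable. If $N$ is polar, then so is $N^-$.
\item[(iii)] Every analytic polar subset of $\Omega^t$ is contained in a Borel polar set.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Fubini's theorem. For (ii), the triples $(\omega^t,y,P)$ with $P\in\fP_t(\omega^t)$ and $P[(\omega^t,\cdot,y)\in B]>0$ form an analytic set. Selecting $P$ and substituting $y=\zeta(\omega^t)$ shows that $N^-$ is universally measurable. It also gives a selector $P_t$ of $\fP_t$ that charges $N_{\omega^t}$ for all $\omega^t\in N^-$. If a prior charged $N^-$, replacing its kernel at time $t$ by $P_t$ would give a prior charging $N$.

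We prove (iii) by induction, the case $t=0$ being trivial. Let $N\subseteq\Omega^{t+1}$ be analytic and polar. Then $N^-$ is analytic and polar, so it lies in a Borel polar set $B$. Apply Proposition~\ref{prop:reflection} to $g=-\one_N$ and $c=-\one_B$. The Borel set $\{g'<0\}$ contains $N$ and is polar by (i).
\end{proof}

Since $D_{t+1}$ has coanalytic graph, parts (i) and (ii) show that, for universally measurable $\zeta\colon\Omega^t\to\R^{d(t+1)}$,
\begin{equation}\label{eq:local}
\zeta\in G_t\ \text{ q.s.}\quad\Longleftrightarrow\quad\zeta\in D_{t+1}\ \text{ q.s.}
\end{equation}
By Proposition~\ref{prop:projection}(iii), there are also universally measurable maps $s_t\colon\Omega^t\times\R^{dt}\to\R^d$ with
\begin{equation}\label{eq:selector}
s_t(\omega^t,h^t)\in\ri\{y\,|\,(h^t,y)\in G_t(\omega^t)\}\quad\text{whenever }h^t\in D_t(\omega^t).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:countable}]
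If $D_0\neq\varnothing$, define $H_t=s_t(\cdot,H^t)$ recursively. Then \eqref{eq:local} gives $H^t\in D_t$ q.s. for every $t$, and we are done. It remains to exclude $D_0=\varnothing$.

Start from a representation $(A_T,F_T)$ of $D$. Let $(A'_t,F'_t)$ and $(A_t,F_t)$ be the representations of $G_t$ and $D_t$ given by Propositions~\ref{prop:intersection} and~\ref{prop:projection}(i). Call a tuple of universally measurable selectors of $\fP_t,\dots,\fP_{T-1}$ a \emph{tail}. We prove the following by backward induction on $t$.

\emph{For every universally measurable selector $m$ of $A_t$ there is a countable set $\Theta$ of tails with this property: if $\mu\in\fM_1(\Omega^t)$, $H\in\cH$, and $H\in D$ holds $\mu\otimes\theta$-a.s. for all $\theta\in\Theta$, then $H^t\in F_t(\cdot,m)$ $\mu$-a.s.}

For $t=T$ take the empty tuple. For $t<T$, the selector $m$ is a sequence of selectors $(P^{(i)},\sigma^{(i)})$ of $A'_t$. Put $m^{(i)}(\omega^t,\omega')=e(\sigma^{(i)}(\omega^t),\omega')$ where this belongs to $A_{t+1}(\omega^t,\omega')$, and use a fixed selector of $A_{t+1}$ elsewhere. For each $\omega^t$ the first case occurs $P^{(i)}(\omega^t)$-a.s. Let $\Theta^{(i)}$ be the set of tails for $m^{(i)}$, and put
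\[
\Theta=\{(P^{(i)},\theta)\,|\,i\in\N,\ \theta\in\Theta^{(i)}\}.
\]
Let $\mu$ and $H$ be as in the statement. The induction hypothesis, applied to $\mu\otimes P^{(i)}$, gives $H^{t+1}\in F_{t+1}(\cdot,m^{(i)})$ almost surely under this measure. As $H^{t+1}$ depends only on $\omega^t$, Fubini's theorem yields $H^{t+1}\in\bigcap_iF'_t(\cdot,P^{(i)},\sigma^{(i)})$ $\mu$-a.s. Projecting out $H_t$ completes the induction.

If the subset $D_0$ of the one-point space $\R^0$ is empty, then $F_0(m)=\varnothing$ for some $m\in A_0$. The corresponding tails form a countable set of priors that contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Apply \eqref{eq:recursion} to $D(\omega)=\{k\in\rec W(\omega)\,|\,k^t=0\}$, which is regular by Remark~\ref{rem:hypo}. Put
\[
R_r(\omega^r)=\{k\in\R^{d(r+1)}\,|\,k^{i+1}\in G_i(\omega^i)\text{ for all }i\leq r\},\qquad R=R_{T-1}\cap D.
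\]
These are regular correspondences whose values are convex cones containing $0$. Define
\[
W'(\omega,h)=\sup_{k\in R(\omega)}W(\omega,h+k).
\]

\textsc{Step 1:} \emph{Properties of $W'$.} The function $W'(\omega,\cdot)$ is concave and at least $W(\omega,\cdot)$, so it is real-valued or identically $+\infty$. For $q\in\Q$, the correspondence
\[
(\omega,h)\mapsto\{k\in R(\omega)\,|\,W(\omega,h+k)\geq q\}
\]
is regular. By Proposition~\ref{prop:projection}(ii), each set $\{W'>c\}$ is a countable union of coanalytic sets. Thus $W'$ is lower semianalytic.

Let $k\in R(\omega)$. Then $W'(\omega,h+k)\leq W'(\omega,h)$ because $R(\omega)$ is a convex cone, and the reverse inequality holds because $k\in\rec W(\omega)$. Every $L\in\cK_t(W)$ belongs to $R$ q.s., by \eqref{eq:local} and backward induction. This proves (ii).

\textsc{Step 2:} \emph{A strategy in $\ri R$.} Define $K_r=s_r(\cdot,K^r)$ recursively, with $s_r$ as in \eqref{eq:selector}. Then $K^1\in\ri R_0$. Suppose that $K^{r+1}\in\ri R_r$ q.s. Take a dense sequence of universally measurable selectors of $R_r\subseteq G_r$. By \eqref{eq:local}, they all belong to $D_{r+1}$ q.s. The convex set $R_r\cap D_{r+1}$ is therefore q.s. dense in $R_r$, and so
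\[
K^{r+1}\in\ri(R_r\cap D_{r+1})\quad\text{q.s.}
\]
If $r+1<T$, then $R_r\cap D_{r+1}$ is the projection of $R_{r+1}$, and over this set $R_{r+1}$ has the same fibers as $G_{r+1}$. A point lies in the relative interior of a convex set if its projection lies in the relative interior of the projected set and the point lies in the relative interior of its fiber \cite[Theorem~6.8]{Roc}. Hence $K^{r+2}\in\ri R_{r+1}$ q.s. For $r+1=T$, the display says that $K\in\ri R$ q.s. After a change on a polar set, $K\in\cK_t(W)$.

If $K(\omega)\in\ri R(\omega)$ and $k\in R(\omega)$, then $nK(\omega)-k\in R(\omega)\subseteq\rec W(\omega)$ for large $n$. For these $n$ we have $W(\omega,h+nK(\omega))\geq W(\omega,h+k)$, and (i) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:same}]
Let $H\in\cH$, let $\fQ\subseteq\fP$ be nonempty and countable, and let $\mu$ be a mixture of its elements with positive weights. Choose a Borel strategy $\widetilde H$ that equals $H$ $\mu$-a.s. Choose a Borel set $B$ with $\mu[B]=1$ on which the functions $W(\widetilde H+nK)$ are finite, Borel, and increase to $W'(H)$. Put
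\[
X_n=W(\widetilde H+nK)\ \text{ on }B,\qquad X_n=V(\widetilde H)\ \text{ off }B.
\]
The $X_n$ are Borel, real-valued and nondecreasing in $n$. Since $V(\widetilde H)\leq W(\widetilde H)\leq W(\widetilde H+nK)$ q.s., they belong to $\cC(W)=\cC(V)$. Condition (ii) of the theorem provides $H'\in\cH$ with
\begin{equation}\label{eq:simulate}
V(H')\geq W'(H)\quad\mu\text{-a.s.}
\end{equation}
In particular $W'$ is finite almost surely under every prior, so it is a market.

Let $X\in\cC(W')$. By \eqref{eq:simulate}, the correspondence $\{h\,|\,V(\omega,h)\geq X(\omega)\}$, which is convex-valued with Borel graph, satisfies the hypothesis of Proposition~\ref{prop:countable}. Hence $X\in\cC(V)$. The opposite inclusion follows from $W'\geq V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:terminate}]
Let $V$ be the given market. All enlargements below are enlargements of $V$. For $B\in\cF_t$, say that $W$ is \emph{$t$-linear on $B$} if every $L\in\cK_t(W)$ satisfies $-L\in\rec W$ q.s. on $B$. We note three facts.
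\begin{enumerate}
\item[(a)] If two markets agree q.s. on $B$ and one is $t$-linear on $B$, then so is the other. Indeed, one may replace $L$ by $\one_BL$.
\item[(b)] A market that is $t$-linear on $B$ is $(t+1)$-linear on $B$.
\item[(c)] Let $K$ and $W'$ be as in Proposition~\ref{prop:step}. Then $W$ is $t$-linear on $B$ if and only if $-K\in\rec W$ q.s. on $B$, and in that case $W'=W$ q.s. on $B$. This follows from parts (i) and (ii) of that proposition.
\end{enumerate}
We prove the following by backward induction on $t$. The case $t=0$ gives the proposition.

\emph{For every enlargement $W$ there is an enlargement $\Gamma_tW\geq W$ that is $t$-linear on $\Omega^t$ and agrees with $W$ q.s. on every $B\in\cF_t$ on which $W$ is $t$-linear.}

Since $\cK_T(W)=\{0\}$, we take $\Gamma_TW=W$. Let $t<T$ and put $W^{(0)}=\Gamma_{t+1}W$. Given $W^{(j)}$, let $K^{(j)}$ and $(W^{(j)})'$ be obtained from Proposition~\ref{prop:step} at time $t$, and put
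\[
W^{(j+1)}=\Gamma_{t+1}\big((W^{(j)})'\big).
\]
By Proposition~\ref{prop:same} this defines a nondecreasing sequence of enlargements. We claim that $\Gamma_tW=W^{(d)}$ has the required properties.

Suppose that $W^{(j)}$ is $t$-linear on $B\in\cF_t$. By (c), $(W^{(j)})'=W^{(j)}$ q.s. on $B$. By (a) and (b), this market is $(t+1)$-linear on $B$. Hence $W^{(j+1)}=W^{(j)}$ q.s. on $B$, and $W^{(j+1)}$ is again $t$-linear on $B$. The same reasoning applies to the passage from $W$ to $W^{(0)}$. This proves the second property. For the first, it now suffices to cover $\Omega^t$ by sets $B_0,\dots,B_d\in\cF_t$ such that $W^{(j)}$ is $t$-linear on $B_j$. Take
\[
B_j=\big\{K^{(j)}_t\in\operatorname{span}\{K^{(i)}_t\,|\,i<j\}\big\}.
\]
These sets cover $\Omega^t$, because $d+1$ vectors in $\R^d$ are dependent. On $B_j$ write $K^{(j)}_t=\sum_{i<j}\lambda_iK^{(i)}_t$ with $\cF_t$-measurable coefficients, and consider the strategy
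\[
L=\one_{B_j}\Big(K^{(j)}-\sum_{i<j}\lambda_iK^{(i)}\Big).
\]
For $i<j$ we have $W^{(j)}\geq(W^{(i)})'$, so $\pm K^{(i)}\in\rec W^{(j)}$ q.s. by \eqref{eq:rec-monotone} and Proposition~\ref{prop:step}(ii). Therefore $L\in\cK_{t+1}(W^{(j)})$. Since $W^{(j)}$ is $(t+1)$-linear everywhere, $-L\in\rec W^{(j)}$ q.s. It follows that $-K^{(j)}\in\rec W^{(j)}$ q.s. on $B_j$, and (c) finishes the proof.
\end{proof}

For the remaining proposition we need the dynamic programming result of Neufeld and \v{S}iki\'c. The following statement collects Propositions~5.6 and~5.8, Lemma~5.9 and the proof of Theorem~2.7 in \cite{NS}. Call a function of $(\omega,h)$ \emph{standard} if it is lower semianalytic, concave and upper-semicontinuous in $h$, bounded above by a constant, and bounded below uniformly in $\omega$ for $h$ in some ball.

\begin{theorem}[\cite{NS}]\label{thm:NS}
Let $\Psi\colon\Omega\times\R^{dT}\to\R\cup\{-\infty\}$ be standard, and let $\{K\in\cH\,|\,\Psi^\infty(K)\geq0\text{ q.s.}\}$ be linear. There are standard functions $\Psi_t$ on $\Omega^t\times\R^{dt}$ and $\Phi_t$ on $\Omega^t\times\R^{d(t+1)}$ such that $\Psi_T=\Psi$,
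\[
\Phi_t(\omega^t,h)=\inf_{P\in\fP_t(\omega^t)}E^P[\Psi_{t+1}(\omega^t,\cdot,h)],\qquad
\Psi_0=\sup_{H\in\cH}\inf_{P\in\fP}E^P[\Psi(H)],
\]
and $\Psi_t(H^t)=\max_{y\in\R^d}\Phi_t(H^t,y)$ q.s. for every $H\in\cH$ and $t<T$.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:borel}]
Put $\Psi(\omega,h)=U(\omega,W(\omega,h))$. Since $U$ is nondecreasing and upper-semicontinuous,
\[
\{\Psi<c\}=\{U(\cdot,+\infty)<c\}\cup\bigcup_{q\in\Q}\big(\{W<q\}\cap\{U(\cdot,q)<c\}\big).
\]
Together with Assumption~\ref{ass:U} and $W\geq V$, this shows that $\Psi$ is standard. As $U(\omega,y)\to-\infty$ for $y\to-\infty$, we have $\{\Psi^\infty\geq0\}=\rec W$. So Theorem~\ref{thm:NS} applies.

We construct a Borel strategy $H$ and Borel functions $c_t$ on $\Omega^t$ with $c_0=\Psi_0$ and
\[
c_t\leq\Psi_t(H^t),\qquad\inf_{P\in\fP_t(\omega^t)}E^P[c_{t+1}(\omega^t,\cdot)]\geq c_t(\omega^t)\quad\text{q.s.}
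\]
Suppose that $H^t$ and $c_t$ are given. The correspondence $\{y\,|\,\Phi_t(H^t,y)\geq c_t\}$ has closed values and is regular by Remark~\ref{rem:hypo}. It is empty only on an analytic polar set, which lies in a Borel polar set $N$ by Lemma~\ref{le:polar}(iii). Off $N$, let $H_t$ be a Borel selector as in Proposition~\ref{prop:projection}(iv). On $N$, put $H_t=0$. Now apply Proposition~\ref{prop:reflection} to $g=\Psi_{t+1}(H^{t+1})$, with $c=c_t$ off $N$ and $c=-\infty$ on $N$. This gives $c_{t+1}$.

We obtain $c_T\leq U(W(H))$ and $E^P[c_T]\geq\Psi_0>-\infty$ for all $P\in\fP$. Define the Borel function
\[
X(\omega)=\inf\{y\in\R\,|\,U(\omega,y)\geq c_T(\omega)\}.
\]
Quasi-surely both $c_T$ and $W(H)$ are finite, and then $X$ is finite, $X\leq W(H)$ and $U(X)\geq c_T$. Setting $X=0$ where it is infinite gives the required claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and its Corollaries}

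The first implication uses no structure of the set of priors.

\begin{lemma}\label{le:necessity}
Let the Borel market $V$ be solvable for $\fQ\subseteq\fP$, and let $(X_n)$ be a nondecreasing sequence in $\cC(V)$. Then there is $H\in\cH$ with $V(H)\geq\sup_nX_n$ almost surely under all $P\in\fQ$.
\end{lemma}

\begin{proof}
Let $m(\omega)=\min_{|h|\leq1}V(\omega,h)$, a real-valued Borel function, and put
\[
U(\cdot,y)=-\sum_{n\geq1}\frac{2^{-n}\,(X_n-y)^+}{1+|X_n-X_1|+|X_n-m|}.
\]
This function is Borel, finite and nonpositive. It is concave, nondecreasing and nonconstant in $y$, and $U(m)\geq-1$. So Assumption~\ref{ass:U} holds. Moreover $U(X_j)\geq-2^{-j}$ everywhere, so the value for $\fQ$ is $0$. A maximizer $H$ satisfies $U(V(H))=0$ almost surely under every $P\in\fQ$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{le:necessity} with $\fQ=\fP$ shows that (i) implies (ii). Proposition~\ref{prop:terminate} shows that (ii) implies (iii). Finally, let $W$ be as in (iii), let $U$ satisfy Assumption~\ref{ass:U}, and take $X$ from Proposition~\ref{prop:borel}. Since $\cC(W)=\cC(V)$, there is $\widehat H\in\cH$ with $V(\widehat H)\geq X$ q.s. Its robust expected utility is at least the value for $W$, and hence at least the value for $V$. So $\widehat H$ is a maximizer.
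\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
If $V\leq W\leq V+\eps$, then $\rec W=\rec V$ by \eqref{eq:rec-monotone}. The lineality condition therefore passes from $V$ to $W$, and $W$ is solvable.

Suppose that $\cK(V)$ is not linear. Then there are $K\in\cK(V)$, $P\in\fP$ and a Borel set $B$ with $P[B]>0$ on which $K$ is Borel, $K\in\rec V$ and $-K\notin\rec V$. Put $W=V$ off $B$, and
\[
W(\omega,h)=\sup_{r\geq0}\big(V(\omega,h-rK(\omega))+\eps(1-e^{-r})\big),\qquad\omega\in B.
\]
Then $W$ is a Borel market with $V\leq W\leq V+\eps$, so $K\in\cK(W)$. On $B$ we have $V(h-rK)\to-\infty$, so the supremum is attained at some $r$. Using $r+1$ at the point $h+K$ gives
\begin{equation}\label{eq:strict}
W(h+K)>W(h)\quad\text{on }B,\text{ for all }h.
\end{equation}

Assume that $W$ is solvable, and write $J(X)=E^P[\arctan X]$. Start from $X_1=W(0)$. Among the claims in $\cC(W)$ that dominate $X_n$, choose $X_{n+1}$ with $J(X_{n+1})$ within $1/n$ of the supremum of $J$. By Theorem~\ref{thm:main} there is $H$ with $W(H)\geq\sup_nX_n$ q.s. Take a Borel set of full $P$-measure on which $W(H+K)$ is Borel and at least $\sup_nX_n$. The function equal to $W(H+K)$ on this set and to $X_n$ elsewhere belongs to $\cC(W)$ and dominates $X_n$. Consequently,
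\[
J(W(H+K))\leq J(X_{n+1})+1/n\leq J(W(H))+1/n
\]
for all $n$. Since $W(H+K)\geq W(H)$ q.s., this contradicts \eqref{eq:strict}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dominated}]
Let $(X_n)$ be a nondecreasing sequence in $\cC(V)$. The correspondence $\{h\,|\,V(\omega,h)\geq\sup_nX_n(\omega)\}$ has convex values and Borel graph. By Lemma~\ref{le:necessity} it satisfies the hypothesis of Proposition~\ref{prop:countable}. Hence condition (ii) of Theorem~\ref{thm:main} holds.
\end{proof}

\appendix
\section{Appendix}

The first lemma is a known fact of convex geometry, cf.\ Klee \cite{Klee}. We include proofs of all three lemmas for completeness and claim no novelty for them.

\begin{lemma}\label{le:helly}
If any countably many members of a family of convex subsets of $\R^n$ have a common point, then all members have a common point.
\end{lemma}

\begin{proof}
We may assume that the family contains $\R^n$ and is closed under countable intersections. For each rational open ball that is disjoint from some member, pick such a member, and let $F_*$ be the intersection of the members picked. Then $F_*\subseteq\cl F$ for every member $F$. Applied to $F\cap F_*$, this shows that the convex sets $F\cap F_*$ and $F_*$ have the same closure, and hence the same relative interior. So the nonempty set $\ri F_*$ is contained in every $F$.
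\end{proof}

\begin{lemma}\label{le:novikov}
Let $E$ be a standard Borel space and let $D\colon E\rightrightarrows\R^n$ have nonempty closed values. If $\{D\cap Q\neq\varnothing\}$ is coanalytic for every closed cube $Q$, then $D$ has a Borel selector.
\end{lemma}

\begin{proof}
By Novikov's separation theorem \cite[Theorem~28.5]{Kec}, a countable cover of a standard Borel space by coanalytic sets has a subordinate Borel partition. We can therefore choose, in a Borel way, a closed unit lattice cube that meets $D(x)$. Repeating the argument, we choose a dyadic subcube that meets $D(x)$, and so on. The centers converge to a Borel selector.
\end{proof}

\begin{lemma}\label{le:borel-proj}
Let $E$ be a standard Borel space. If $F\subseteq E\times\R^n$ is Borel with convex sections $F_x$, then its projection to $E$ is Borel.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. The set of $x$ for which $F_x$ contains $n+1$ affinely independent rational points is Borel and lies in the projection. After removing it, each $F_x$ has empty interior and so lies in a hyperplane. Thus
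\[
D(x)=\{(a,b)\in\R^n\times\R\,|\,|a|=1,\ a\cdot y=b\text{ for all }y\in F_x\}
\]
is nonempty and closed. By compactness, $D(x)$ misses a closed cube $Q$ exactly when finitely many points $y\in F_x$ already exclude all $(a,b)\in Q$ with $|a|=1$. This is an analytic condition on $x$. Lemma~\ref{le:novikov} gives a Borel selector $(a(x),b(x))$. Split $E$ according to the first nonzero coordinate of $a(x)$, and parametrize the hyperplane $\{y\,|\,a(x)\cdot y=b(x)\}$ by the other $n-1$ coordinates. This turns $F$ into a Borel subset of $E\times\R^{n-1}$ with convex sections and the same projection.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BCK} D.~Bartl, P.~Cheridito and M.~Kupper. Robust expected utility maximization with medial limits. \emph{J. Math. Anal. Appl.}, 471:752--775, 2019.

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

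\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Facial reduction for a cone-convex programming problem. \emph{J. Austral. Math. Soc. Ser. A}, 30:369--380, 1981.

\bibitem{BN} B.~Bouchard and M.~Nutz. Arbitrage and duality in nondominated discrete-time models. \emph{Ann. Appl. Probab.}, 25:823--859, 2015.

\bibitem{CF} L.~Carassus and M.~Ferhoune. Nonconcave robust utility maximization under projective determinacy. arXiv:2403.11824, 2024.

\bibitem{DTY} S.~Deng, X.~Tan and X.~Yu. Utility maximization with proportional transaction costs under model uncertainty. \emph{Math. Oper. Res.}, 45:1210--1236, 2020.

\bibitem{Gri} P.~G. Grigoriev. On low dimensional case in the fundamental asset pricing theorem with transaction costs. \emph{Statist. Decisions}, 23:33--48, 2005.

\bibitem{HRZ} A.~H. Hamel, B.~Rudloff and Z.~Zhou. Robust no arbitrage and the solvability of vector-valued utility maximization problems. arXiv:1909.00354, 2019.

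\bibitem{JBW} S.~Jacka, A.~Berkaoui and J.~Warren. No arbitrage and closure results for trading cones with transaction costs. \emph{Finance Stoch.}, 12:583--600, 2008.

\bibitem{KS} Yu.~Kabanov and C.~Stricker. A teachers' note on no-arbitrage criteria. In \emph{S\'eminaire de Probabilit\'es XXXV}, pages 149--152. Springer, 2001.

\bibitem{Kec} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Klee} V.~Klee. Infinite-dimensional intersection theorems. In \emph{Convexity}, Proc. Sympos. Pure Math. VII, pages 349--360. Amer. Math. Soc., 1963.

\bibitem{KM} C.~K\"uhn and A.~Molitor. Prospective strict no-arbitrage and the fundamental theorem of asset pricing under transaction costs. \emph{Finance Stoch.}, 23:1049--1077, 2019.

\bibitem{LS} J.~Langner and G.~Svindland. $\mathcal P$-sensitive functions and localizations. arXiv:2601.19511, 2026.

\bibitem{MMS} M.~Maggis, T.~Meyer-Brandis and G.~Svindland. Fatou closedness under model uncertainty. \emph{Positivity}, 22:1325--1343, 2018.

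\bibitem{NS} A.~Neufeld and M.~\v{S}iki\'c. Robust utility maximization in discrete-time markets with friction. \emph{SIAM J. Control Optim.}, 56:1912--1937, 2018. Numbering as in arXiv:1610.09230.

\bibitem{Nutz} M.~Nutz. Utility maximization under model uncertainty in discrete time. \emph{Math. Finance}, 26:252--268, 2016.

\bibitem{PP} T.~Pennanen and A.-P. Perkki\"o. Stochastic programs without duality gaps. \emph{Math. Program.}, 136:91--110, 2012.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Sch} W.~Schachermayer. The fundamental theorem of asset pricing under proportional transaction costs in finite discrete time. \emph{Math. Finance}, 14:19--48, 2004.

\end{thebibliography}

\end{document}
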